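\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\providecommand{\G}{}\renewcommand{\G}{\mathbf{G}}
\providecommand{\U}{}\renewcommand{\U}{\mathbf{U}}
\newcommand{\PTIME}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Pos}{\mathrm{pos}}
\newcommand{\Neg}{\mathrm{neg}}
\newcommand{\Cores}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{open}{Open problem}

\begin{document}

\title{Properly Learning Monotone Temporal Formulas\\ and Monotone Circuits is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
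We prove two hardness results for monotone fragments of linear temporal logic (LTL).
Unless $\PTIME = \NP$, no polynomial time algorithm fits a sample with a formula whose size is
polynomial in the optimum and in the length of the words.
Unless $\NP = \RP$, there is no polynomial time proper PAC learner.
When size counts distinct subformulas, both results hold for $\LTL(\F,\wedge,\vee)$ over three letters
and for negation-free LTL over one proposition.
When size counts the nodes of the syntax tree, they hold for $\LTL(\X,\wedge,\vee)$ over one proposition
and for negation-free LTL with the propositions given as part of the input.
We derive them from the same two results for monotone Boolean circuits and for monotone Boolean formulas.
For these two classes, hardness of proper learning was to our knowledge only known under cryptographic
assumptions or under the randomised exponential time hypothesis.
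\end{abstract}

%=====================================================================
\section{Introduction}

This paper is about learning formulas of Linear Temporal Logic ($\LTL$) from positive and negative words.
We ask whether an efficient algorithm can find a formula that is small enough to generalise,
even if it is very far from minimal.

For automata the answer is known to be negative.
Pitt and Warmuth~\cite{PW93} showed that the smallest consistent DFA is $\NP$-hard to approximate within
any polynomial, and Chalermsook, Laekhanukit and Nanongkai~\cite{CLN14} showed that DFAs are not
properly PAC learnable unless $\NP = \RP$.
Fijalkow and Lagarde~\cite{FL21} asked what happens when automata are replaced by temporal formulas,
and proved the first $\NP$-hardness results for finding a minimal formula.
Mascle, Fijalkow and Lagarde~\cite{MFL23} classified the negation-free fragments without Until.
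They also showed that $\LTL(\X,\wedge)$ has a $3$-approximation algorithm, correcting a claim of~\cite{FL21},
and that $\LTL(\F,\wedge)$ over unbounded alphabets is hard to approximate within a logarithmic factor.
Bordais, Neider and Roy~\cite{BNR25} proved $\NP$-completeness in the presence of Until when the
propositions are part of the input.

\vskip1em
These results leave much room for a learner.
Suppose that $n$ words of length at most $\ell$ are separated by a formula of size $\opt$.
By Occam's razor~\cite{BEHW87}, an algorithm returning a separating formula of size
$(\opt \cdot \ell)^{100}$, or even $(\opt \cdot \ell)^{100} \cdot n^{0.99}$, would be a PAC learner.
To exclude it, a reduction must produce samples that require formulas larger than any fixed polynomial
in the length of the words.
As soon as conjunctions and disjunctions can be nested freely, this is a lower bound problem in
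Boolean complexity.

The same difficulty arises for Boolean concepts.
Proper learning is $\NP$-hard for shallow classes such as DNF~\cite{PV88,ABFKP08}.
For formulas and circuits, monotone or not, the classical hardness results rest on
cryptography~\cite{KV94}.
Hirahara~\cite{Hir22} proved $\NP$-hardness, under randomised reductions, even against arbitrary programs,
but with a subpolynomial gap.
The closest work to ours is by Cavalar, de Rezende, Gray and Santhanam~\cite{CRGS26}.
They show that under the randomised exponential time hypothesis, learning monotone formulas by monotone
circuits takes quasipolynomial time.

\vskip1em
We prove that properly learning monotone circuits, and properly learning monotone formulas, is $\NP$-hard.
The assumption cannot be weakened, since both classes are properly learnable if $\NP = \RP$.
Unlike~\cite{CRGS26}, we do not treat the mixed case where the target is a formula and the hypothesis a circuit.

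\vskip1em
\textbf{Our contributions.}
For each class below and every constant $c$, we show that it is $\NP$-hard, under deterministic reductions,
to distinguish samples of examples of length at most $\ell$ that are separable in size $\ell$ from those that
require size more than $\ell^c$.
We call \emph{tree size} the measure of~\cite{FL21,MFL23}, and \emph{dag size} the number of distinct
subformulas, which is the measure of~\cite{NG18,BNR25}.
\begin{itemize}
  \item Section~\ref{sec:X} treats monotone Boolean formulas, and $\LTL(\X,\wedge,\vee)$ over one
  proposition with tree size.
  \item Section~\ref{sec:F} contains our main construction. It treats monotone Boolean circuits, and
  $\LTL(\F,\wedge,\vee)$ over three letters with dag size.
  \item Section~\ref{sec:full} treats negation-free $\LTL$, including Until: over one proposition with dag size,
  and with either measure when the propositions are part of the input.
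\end{itemize}
In Section~\ref{sec:conclusions} we deduce that each of these classes is properly PAC learnable if and only
if $\NP = \RP$, and that size $(\opt \cdot \ell)^{O(1)} \cdot n^{1-\varepsilon}$ cannot be achieved in polynomial
time unless $\NP = \RP$.

Our proofs need monotonicity.
They do not cover $\LTL$ with negation.
Nor do they cover fragments containing $\X,\wedge,\vee$ over an alphabet of mutually exclusive letters,
where one letter can stand for the negation of another.

\vskip1em
\textbf{Techniques.}
Like~\cite{PV88,ABFKP08,CLN14}, we reduce from graph colouring.
We encode a truth value by a pair of vertices: true if they are equal, false if they are adjacent.
A circuit that knows a good colouring only needs to remember colours.
We show that if the graph has no large independent set, a circuit has to remember many actual vertices.

The argument belongs to the family of lifting theorems.
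The Boolean encoding of the examples goes back to Raz and McKenzie~\cite{RM99}.
The halving argument of Section~\ref{sec:X} adapts~\cite{KW90,GS95}.
Spread sets, the removal of exceptional inputs, and the walk down the circuit in Section~\ref{sec:F}
follow~\cite{Raz85,GLMWZ16,GGKS20,LMMPZ22}.
Lifting with equality was studied in~\cite{LM19}.
The new difficulty is that our gadget is a partial function about which we know a single one-sided fact:
large sets of vertices contain an edge.
This lets us turn true into false, but not false into true.

%=====================================================================
\section{Preliminaries}

Words are finite and non-empty. We consider two kinds of alphabets.
\emph{Over letters}, each position carries one letter, and the atomic formulas are the letters.
\emph{Over propositions}, each position carries a set of propositions, and the atomic formulas are the
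propositions.
Formulas are built from atomic formulas with $\wedge$, $\vee$ and the temporal operators below.
There is no negation.
For a position $i \in [1,|w|]$ of a word $w$:
\begin{itemize}
  \item $w,i \models \X\phi$ when $i < |w|$ and $w,i+1 \models \phi$;
  \item $w,i \models \F\phi$ when $\phi$ holds at some position $j \ge i$;
  \item $w,i \models \G\phi$ when $\phi$ holds at every position $j \ge i$;
  \item $w,i \models \phi \,\U\, \psi$ when $\psi$ holds at some $j \ge i$ and $\phi$ holds throughout $[i,j-1]$.
\end{itemize}
A word satisfies $\phi$ if $\phi$ holds at its first position.
The fragment using only the operators in $Op$ is written $\LTL(Op)$.
The tree size of a formula is the number of nodes of its syntax tree, and its dag size is the number of its
distinct subformulas.

A \emph{monotone circuit} has variables and constants as inputs, and binary $\wedge$ and $\vee$ gates.
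Its size is its number of gates, inputs included.
A \emph{monotone formula} is a monotone circuit that is a tree.

\paragraph*{The gap problem.}
A sample consists of $n$ examples, each marked positive or negative.
A formula \emph{separates} the sample if it accepts the positive examples and rejects the negative ones.
We write $\opt$ for the least size of such a formula.
Given a class of formulas, a size measure and an integer $c \ge 1$, the \emph{$c$-gap problem} is:
\begin{framed}
\begin{tabular}{ll}
\textbf{INPUT}: & $\ell$ in unary, and a sample of words of length at most $\ell$,\\
\textbf{YES}: & some formula of size at most $\ell$ separates the sample,\\
\textbf{NO}: & no formula of size at most $\ell^c$ separates the sample.
\end{tabular}
\end{framed}
When the propositions are part of the input, $\ell$ also bounds their number.
For monotone circuits and formulas the examples are Boolean vectors.
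We then write $s$ instead of $\ell$, and $s$ is the number of variables.
In all our reductions $n$ is bounded by a polynomial in $\ell$, whose degree depends on $c$.

\paragraph*{Proper learning.}
A \emph{proper PAC learner} for a class receives $k,\ell,\varepsilon,\delta$.
It can draw examples of length at most $\ell$ from an unknown distribution, labelled by an unknown member
of the class of size at most $k$.
It runs in time polynomial in $k,\ell,1/\varepsilon,1/\delta$, and with probability at least $1-\delta$ it outputs
a member of the class with error at most $\varepsilon$.
The output is written as a tree or as a dag according to the size measure.
Its size is limited only by the running time.

\paragraph*{Graph colouring.}
Graphs are undirected and have no loops.
We write $\chi$ for the chromatic number and $\alpha$ for the independence number.
The following gap was obtained by Feige and Kilian under randomised reductions, and derandomised by Zuckerman
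in his proof that the chromatic number is inapproximable.

\begin{theorem}[\cite{FK98,Zuc07}]\label{thm:colouring}
For every $\varepsilon > 0$ it is $\NP$-hard to distinguish, given a graph $\Gamma$ with $q$ vertices,
between $\chi(\Gamma) \le q^{\varepsilon}$ and $\alpha(\Gamma) \le q^{\varepsilon}$.
\end{theorem}

Giving some vertices one non-adjacent copy preserves $\chi$ and at most doubles~$\alpha$.
We may therefore assume that $q$ is a power of $2$ and that the two cases are
\[
\chi(\Gamma) \le q^{\varepsilon} \qquad \text{and} \qquad \alpha(\Gamma) \le \sqrt{q}.
\]
The \emph{power} $\Gamma^L$ has as vertices the tuples $u = (u(1),\dots,u(L))$ of vertices of $\Gamma$.
Two tuples are adjacent if they are adjacent in at least one coordinate.
Colouring each coordinate gives $\chi(\Gamma^L) \le \chi(\Gamma)^L$.
Each projection of an independent set is independent, so $\alpha(\Gamma^L) \le \alpha(\Gamma)^L$.
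We always write $Q = q^L$.

\paragraph*{Convention.}
The constants hidden in $O(\cdot)$ depend only on $c$, and we assume that $q$ is large compared to them;
smaller graphs are handled by brute force.
Logarithms are in base $2$.
The \emph{density} of $A \subseteq V^I$ is $|A|/|V|^{|I|}$.
For a tuple $x$ we write $x_J$ for its restriction to $J$, and $A_J = \set{x_J : x \in A}$.

\paragraph*{Samples from graphs.}
Both of our reductions use the following construction. It takes
\begin{itemize}
  \item an unsatisfiable CNF $\Phi$ over variables $z_v$ for $v \in D$, where $D(C) \subseteq D$ denotes the
  set of indices occurring in a clause $C$;
  \item a graph $\Lambda$ with vertex set $V$;
  \item a family $\mathcal{Y}$ of tuples $Y = (Y_v)_{v \in D}$ of non-empty cliques of $\Lambda$.
\end{itemize}
Let $\sigma \in V^J$ with $J \subseteq D$, and let $v \in J$.
The \emph{value} of $\sigma$ at $v$ under $Y$ is
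\[
\begin{cases}
1 & \text{if } \sigma_v \in Y_v,\\
0 & \text{if $\sigma_v$ is adjacent to every vertex of } Y_v,\\
\text{undefined} & \text{otherwise.}
\end{cases}
\]
There is one Boolean variable $e_{C,\sigma}$ for each clause $C$ and each $\sigma \in V^{D(C)}$.
\begin{itemize}
  \item Each $x \in V^D$ gives a positive example $\Pos(x)$. In it, $e_{C,\sigma} = 1$ exactly when
  $\sigma = x_{D(C)}$.
  \item Each $Y \in \mathcal{Y}$ gives a negative example $\Neg(Y)$. In it, $e_{C,\sigma} = 1$ exactly when
  some defined value of $\sigma$ under $Y$ makes a literal of $C$ true.
\end{itemize}
We may pad the examples with variables that are always $0$. In lower bounds we treat those as constants.

\begin{lemma}\label{lem:colours}
Let $\col$ be a proper colouring of $\Lambda$ that uses all the colours in $[1,K]$.
For a clause $C$ and $\kappa \in [1,K]^{D(C)}$, let $E_{C,\kappa}$ be the disjunction of the variables
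$e_{C,\sigma}$ such that $\col(\sigma_v) = \kappa_v$ for all $v \in D(C)$.
\begin{enumerate}
  \item If $\col(x_v) = \kappa_v$ for all $v \in D(C)$, then $E_{C,\kappa}$ accepts $\Pos(x)$.
  \item If $E_{C,\kappa}$ accepts $\Neg(Y)$, then $C$ is satisfied by the assignment that sets $z_v = 1$
  exactly when $\kappa_v \in \col(Y_v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is immediate.
For the second, $\sigma_v \in Y_v$ implies $\col(\sigma_v) \in \col(Y_v)$, whereas a vertex adjacent to all of
$Y_v$ has a colour outside $\col(Y_v)$.
\end{proof}

\paragraph*{Opposite tuples.}
Let $T$ be a non-empty finite set.
Two tuples $u,u' \in V^T$ are \emph{opposite} if $u_v$ is adjacent to $u'_v$ for every $v \in T$.
The next lemma is a pruning argument in the style of~\cite{RM99};
for $|T| = 2$ a decomposition of this kind is used in~\cite{Zhu11}.

\begin{lemma}\label{lem:peeling}
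Let $A \subseteq V^T$ contain no two opposite tuples.
Then each $u \in A$ can be given a \emph{direction} in $T$ so that for all $v \in T$ and
$\tau \in V^{T \setminus \set{v}}$, the set
\[
\set{u_v : u \in A \text{ extends $\tau$ and has direction } v}
\]
is independent. In particular, $A$ has density at most $|T| \cdot \alpha(\Lambda)/|V|$.
\end{lemma}

\begin{proof}
Call $u'$ a $v$-neighbour of $u$ if they agree outside $v$ and are adjacent at $v$.
As long as some remaining tuple $u$ has no remaining $v$-neighbour for some $v$, give $u$ the direction $v$
and delete it.

If some tuples survived, we could start from one of them and move to a surviving $v$-neighbour once for each
$v \in T$. This would end in an opposite tuple. So every tuple gets a direction.
Two $v$-neighbours cannot both have direction $v$, because the second was still present when the first was deleted.
\end{proof}

%=====================================================================
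\section{$\LTL(\X,\wedge,\vee)$}\label{sec:X}

\begin{theorem}\label{thm:X}
For every $c$, the $c$-gap problem is $\NP$-hard for $\LTL(\X,\wedge,\vee)$ over one proposition with tree size.
\end{theorem}

This is a reformulation of a statement about Boolean formulas.

\begin{theorem}\label{thm:formulas}
For every $c$, the $c$-gap problem is $\NP$-hard for monotone formulas.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:X}]
We reduce from the $2c$-gap problem for monotone formulas.
Encode $\xi \in \set{0,1}^s$ by the word of length $\ell = s^2$ in which the proposition $p$ holds at
position $i$ exactly when $i \le s$ and $\xi_i = 1$.
Replacing the $i$-th variable by $\X^{i-1}p$ turns a separating monotone formula of size at most $s$
(with its constants eliminated) into a separating temporal formula of size at most $\ell$.
Conversely, in a formula of $\LTL(\X,\wedge,\vee)$ each occurrence of $p$ is evaluated at one fixed position.
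Replacing it by the corresponding variable, or by $0$, and erasing the operators $\X$ gives a monotone formula
that is no larger and classifies the examples in the same way.
\end{proof}

\subsection*{The reduction}

We use the following balancing theorem~\cite{Weg83}: there is an absolute constant $c_0$ such that every
monotone formula of size $S$ is equivalent to a monotone formula of depth at most $c_0 \log S$.

Fix an integer $h > 64\, c\, c_0$, and let $d = 2^h$ and $L = 64d$.
Let $\Gamma$ be an instance of Theorem~\ref{thm:colouring} with $\varepsilon = 1/d$.
We take $\Lambda = \Gamma^L$, $D = [1,d]$ and
\[
\Phi \;=\; \neg z_1 \;\wedge\; \bigwedge_{v < d} (z_v \vee \neg z_{v+1}) \;\wedge\; z_d .
\]
The family $\mathcal{Y}$ consists of all tuples of singletons, which we identify with the tuples $y \in V^d$.
The sample has $2Q^d$ examples and $O(Q^2)$ variables. We pad it to $s = Q^4$ variables.

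\begin{lemma}\label{lem:small_formula}
If $\chi(\Gamma) \le q^{1/d}$, then a monotone formula of size at most $s$ separates the sample.
\end{lemma}

\begin{proof}
The graph $\Lambda$ has a colouring with $K \le Q^{1/d}$ colours. Consider
\[
\bigvee_{\kappa \in [1,K]^d} \ \bigwedge_{C \in \Phi} E_{C,\kappa_{D(C)}} .
\]
By Lemma~\ref{lem:colours} it accepts every $\Pos(x)$, and it rejects every $\Neg(y)$ because $\Phi$ is
unsatisfiable. Its size is $O(K^d Q^2) = O(Q^3)$.
\end{proof}

\subsection*{Hardness result}

Assume now that $\alpha(\Gamma) \le \sqrt q$, so that $\alpha(\Lambda) \le \sqrt Q$.
Let $I \subseteq [1,d]$ be a non-empty interval and $\rho > 0$.
A monotone formula $g$ is \emph{$(I,\rho)$-hard} if there are sets $A,B \subseteq V^d$ such that:
\begin{itemize}
  \item $g$ accepts $\Pos(x)$ for all $x \in A$ and rejects $\Neg(y)$ for all $y \in B$;
  \item for all $x \in A$ and $y \in B$, the vertices $x_v$ and $y_v$ are adjacent when $v < \min I$ and equal
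  when $v > \max I$;
  \item $A_I \cap B_I$ has density at least $\rho$.
\end{itemize}

\begin{lemma}\label{lem:halving}
Let $g$ be $(I,\rho)$-hard.
\begin{enumerate}
  \item If $\rho > 1/Q$, then $g$ is not an input, and one of its two children is $(I,\rho/2)$-hard.
  \item If $\rho = Q^{-1/4}$ and $|I|$ is even, then $g$ is $(I',Q^{-3/16})$-hard for one of the two halves $I'$ of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, $g$ is not a constant since $A$ and $B$ are non-empty.
Suppose that $g = e_{C,\sigma}$. Let $i = \min I$, and pick $x \in A$ and $y \in B$ with $x_I = y_I$.
The values of $x$ under $y$ are $0$ before $i$ and $1$ from $i$ on.
They falsify $C$, and the only clause they falsify contains $z_i$.
Hence every $x' \in A$ has $x'_i = \sigma_i$, which gives $\rho \le 1/Q$, a contradiction.

If $g$ is a disjunction, then both children reject all the examples from $B$, and $A$ is the union of the parts
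accepted by each child. One of these parts retains half of $A_I \cap B_I$.
For a conjunction, exchange the roles of $A$ and $B$.

For the second item, let $I_1$ and $I_2$ be the left and right halves of $I$.
For $u \in V^{I_2}$, call \emph{fibre} of $u$ the set of $u' \in V^{I_1}$ with $(u',u) \in A_I \cap B_I$.
If the fibre of some $u$ has density at least $\sqrt{\rho/2}$, we restrict $A$ and $B$ to the tuples extending $u$.
This shows that $g$ is $(I_1,\sqrt{\rho/2})$-hard, which suffices.

Otherwise, since the average density of a fibre is at least $\rho$, a fraction at least $\sqrt{\rho/2}$ of the
tuples $u$ have a fibre of density at least $\rho/2 > d/\sqrt{Q}$.
By Lemma~\ref{lem:peeling}, each such fibre contains two opposite tuples $u',u''$.
For each $v \in I_1$, record an index $l_v$ at which $u'_v$ and $u''_v$ are adjacent in $\Gamma$, together with
the two vertices $a_v = u'_v(l_v)$ and $b_v = u''_v(l_v)$.
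There are at most $(Lq^2)^d = O(Q^{1/32})$ possible records. Take the most frequent one, and let
\begin{align*}
A' &= \set{x \in A : x_v(l_v) = a_v \text{ for all } v \in I_1},\\
B' &= \set{y \in B : y_v(l_v) = b_v \text{ for all } v \in I_1}.
\end{align*}
For all $x \in A'$, $y \in B'$ and $v \in I_1$, the vertices $x_v$ and $y_v$ are adjacent.
The set $A'_{I_2} \cap B'_{I_2}$ contains every $u$ with this record.
Its density is therefore at least $\sqrt{\rho/2}\,/(Lq^2)^d \ge Q^{-3/16}$, and $g$ is $(I_2,Q^{-3/16})$-hard.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formulas}]
The sample is computable in polynomial time, and Lemma~\ref{lem:small_formula} handles the case of a small
chromatic number.
In the other case, any separating formula is $([1,d],1)$-hard, as witnessed by $A = B = V^d$.
From an $(I,Q^{-3/16})$-hard subformula, the first item of Lemma~\ref{lem:halving} lets us descend
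$(\log Q)/16$ levels, to an $(I,Q^{-1/4})$-hard subformula.
The second item then restores the density at the price of halving $I$.
We can do this $h$ times, so every separating formula has depth at least $h (\log Q)/16$.
By the balancing theorem, every separating formula has size at least $Q^{h/(16c_0)} > Q^{4c} = s^c$.
\end{proof}

%=====================================================================
\section{$\LTL(\F,\wedge,\vee)$}\label{sec:F}

\begin{theorem}\label{thm:F}
For every $c$, the $c$-gap problem is $\NP$-hard for $\LTL(\F,\wedge,\vee)$ over three letters with dag size.
\end{theorem}

We obtain this from the main result of the paper.

\begin{theorem}\label{thm:circuits}
For every $c$, the $c$-gap problem is $\NP$-hard for monotone circuits.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
We reduce from the $(2c+3)$-gap problem for monotone circuits.
Let $\ell = 9s^2$. Over the letters $a,b,\#$ we encode $\xi \in \set{0,1}^s$ by
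\[
w_\xi = a\,\#^{\xi_1}\,b \ \cdots\ a\,\#^{\xi_s}\,b \ b^{\ell - 3s}.
\]
The word $(ab)^{i-1}\, a \# b\, (ab)^{s-i}$ contains as many $a$'s as $w_\xi$.
So it is a scattered subword of $w_\xi$ exactly when $\xi_i = 1$.
Write it $c_1 \cdots c_{2s+1}$. Its consecutive letters differ, so being a subword is expressed by the formula
$\F(c_1 \wedge \F(c_2 \wedge \cdots \wedge \F c_{2s+1}))$, a \emph{fattern} in the terminology of~\cite{FL21},
of size $6s+2$.
Substituting these formulas for the variables of a circuit of size at most $s$ (with its constants eliminated)
gives dag size at most $6s^2+3s \le \ell$.

Conversely, let $\phi$ be a separating formula of dag size $k$.
View $w_\xi$ as the word $(a\#b)^s b^{\ell-3s}$ with some positions deleted.
Position $j$ is present when $\pi_j = 1$, where $\pi_j$ is a variable $\xi_i$ or the constant $1$.
For each subformula $\psi$ and each $j$ we build a gate $[\psi,j]$ that gives the truth value of $\psi$ at $j$
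whenever $j$ is present.
For a letter this gate is a constant. Boolean connectives act position by position, and
\[
[\F\psi,j] = (\pi_j \wedge [\psi,j]) \vee [\F\psi,j+1], \qquad [\F\psi,\ell+1] = 0 .
\]
Then $[\phi,1]$ is a separating monotone circuit of size $O(k\ell)$.
If $k \le \ell^c$, this size is $O(s^{2c+2})$, which is less than $s^{2c+3}$.
\end{proof}

\subsection*{The reduction}

We first explain informally why Section~\ref{sec:X} is not enough.
A circuit can remember very cheaply that two vertices differ, by storing one bit on which they disagree.
It can thus collect the false variables one at a time and forget the true ones.
We make two changes.
First, the sets $Y_v$ become cliques of polynomial size.
Remembering a false variable then has a small polynomial cost, whatever the graph,
so a small circuit remembers at most $W$ variables, of which only $f \ll W$ can be certified true.
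Second, we choose a formula $\Phi$ that can be refuted by remembering slightly more than $2f$ true variables,
but not by remembering $f$ true ones and $W$ false ones.
It combines the pigeonhole principle with pebbling formulas on trees.
A similar asymmetry between the two polarities of pebbling formulas is exploited in~\cite{BP07}.

\paragraph*{Parameters.}
The following constants depend only on $c$:
\begin{gather*}
\beta = 7c, \qquad f = 9(\beta+1), \qquad h = \lceil \log (2f) \rceil, \qquad t = 2^h+1, \qquad r = 9(t+2),\\
W = r(\beta+1), \qquad L = 16W^2, \qquad R = r(\beta+2W+1).
\end{gather*}
Let $\Gamma$ be an instance of Theorem~\ref{thm:colouring} with $\varepsilon = 1/r$.
Let $\Delta = Q^{1/r}$. This is a power of $2$, since $r$ divides $L$.

\paragraph*{The graph.}
Let $V_0$ be the vertex set of $\Gamma^L$.
The graph $\Lambda$ has vertex set $V = [1,\Delta^8] \times V_0$.
The first component of a vertex is its \emph{tag}.
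Two vertices are adjacent if their tags differ or their second components are adjacent in $\Gamma^L$.
We write $N = |V| = \Delta^8 Q \le Q^2$.

\paragraph*{The formula.}
Let $D$ be the set of nodes of $t$ disjoint complete binary trees, whose roots have depth $0$ and whose leaves
have depth $2W+1+h$.
The \emph{label} of a leaf is the element of $\set{0,1}^h$ describing the last $h$ steps of the path leading to it.
The clauses of $\Phi$ are:
\begin{itemize}
  \item a \emph{root clause} $z_v$ for each root $v$;
  \item a \emph{child clause} $\neg z_v \vee z_{v'} \vee z_{v''}$ for each inner node $v$ with children $v',v''$;
  \item a \emph{label clause} $\neg z_v \vee \neg z_{v'}$ for any two leaves $v,v'$ that lie in different trees and
  have the same label.
\end{itemize}
There are more trees than labels, so $\Phi$ is unsatisfiable.

\paragraph*{The cliques.}
Identify $V$ with the field with $N$ elements, and fix $M = \Delta^3$ distinct elements $\theta_1,\dots,\theta_M$.
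A \emph{line} is a sequence $(a + b\theta_j)_{j \in [1,M]}$ with $a,b \in V$.
For uniformly random $a$ and $b$, the points of the line are uniform and pairwise independent.
The family $\mathcal{Y}$ consists of all tuples $Y$ in which each $Y_v$ is the union of $R$ lines whose $RM$
points have pairwise distinct tags. Such a set is a clique.

\vskip1em
The sample has at most $N^{|D|} + N^{2R|D|}$ examples and is computable in polynomial time.
It has $O(N^3) = O(Q^6)$ variables, and we pad it to $s = Q^7$ variables. Note that $s^c = Q^\beta$.

\begin{lemma}\label{lem:small_circuit}
If $\chi(\Gamma) \le q^{1/r}$, then a monotone circuit of size at most $s$ separates the sample.
\end{lemma}

\begin{proof}
The graph $\Lambda$ has a colouring $\col$ with $K \le \Delta^8 \chi(\Gamma)^L \le \Delta^9$ colours.
A \emph{state} is a sequence $\omega = (v_1,\kappa_1)\cdots(v_i,\kappa_i)$ with $0 \le i \le t$, where $v_j$ is a
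node of the $j$-th tree, $\kappa_j$ is a colour, and $v_1,\dots,v_{i-1}$ are leaves.
For each state we build a gate $g_\omega$ such that:
\begin{enumerate}
  \item[(a)] $g_\omega$ accepts $\Pos(x)$ if $\col(x_{v_j}) = \kappa_j$ for all $j$;
  \item[(b)] $g_\omega$ rejects $\Neg(Y)$ if $\kappa_j \in \col(Y_{v_j})$ for all $j$.
\end{enumerate}
There are three cases.
\begin{itemize}
  \item If $\omega$ consists of $t$ leaves, then two of them, $v_j$ and $v_{j'}$, form a label clause $C$.
  We let $g_\omega = E_{C,(\kappa_j,\kappa_{j'})}$.
  \item If $\omega$ consists of $i < t$ leaves, let $v$ be the root of tree $i+1$ and $C$ its root clause. We let
  \[
  g_\omega = \bigvee_{\kappa} \big( E_{C,\kappa} \wedge g_{\omega (v,\kappa)} \big).
  \]
  \item If $\omega = \omega'(v,\kappa)$ where $v$ has children $v',v''$ and child clause $C$, we let
  \[
  g_\omega = \bigvee_{\kappa',\kappa''} \big( E_{C,(\kappa,\kappa',\kappa'')} \wedge
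  g_{\omega'(v',\kappa')} \wedge g_{\omega'(v'',\kappa'')} \big).
  \]
\end{itemize}
Property (a) follows by induction, choosing the disjunct given by the colours of~$x$.
Property (b) follows by induction from the second item of Lemma~\ref{lem:colours}.
In the first case, $C$ is falsified by the assignment of that lemma.
In the second, if $E_{C,\kappa}$ accepts $\Neg(Y)$ then $\kappa \in \col(Y_v)$, so the other conjunct rejects.
In the third, if $E_{C,(\kappa,\kappa',\kappa'')}$ accepts $\Neg(Y)$ then $\kappa' \in \col(Y_{v'})$ or
$\kappa'' \in \col(Y_{v''})$, so one of the other two conjuncts rejects.

The gate of the empty state therefore separates the sample.
All the disjunctions $E_{C,\kappa}$ together use $O(N^3)$ gates.
The rest uses $O(K^{t+2}) = O(\Delta^r) = O(Q)$ gates.
\end{proof}

For the rest of this section we assume that $\alpha(\Gamma) \le \sqrt q$.

\subsection*{Twins}

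We need to turn several true variables into false ones while staying inside a given set of tuples.
This set may have density well below $1/Q$.
For instance it may be an error-correcting code, in which no coordinate can be changed on its own.
Passing to the power $\Gamma^L$ solves this problem: the only obstacle that remains is a single coordinate taking few values.

\begin{lemma}\label{lem:power}
Let $1 \le |T| \le W$, and let $A \subseteq V_0^T$ contain no two tuples that are opposite in $\Gamma^L$.
Then there are sets $B_v \subseteq V_0$ of size at most $Q^{7/8}$, for $v \in T$, such that every $u \in A$
has $u_v \in B_v$ for some $v$.
\end{lemma}

\begin{proof}
For $l \in [1,L]^T$ and $u \in A$, let $u[l] = (u_v(l_v))_{v \in T}$, a tuple of vertices of $\Gamma$.
The set $A[l] = \set{u[l] : u \in A}$ contains no two tuples that are opposite in $\Gamma$.
Fix directions for each $A[l]$ using Lemma~\ref{lem:peeling}.
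Then, once we know $l$, the direction $v$ of $u[l]$, and the coordinates of $u[l]$ outside $v$,
there are at most $\sqrt q$ possibilities for $u_v(l_v)$.

Fix $u \in A$, and colour each $l \in [1,L]^T$ with the direction of $u[l]$.
Say that $l' \in [1,L]^{T \setminus \set{v}}$ \emph{covers} the index $j \in [1,L]$ for $v$ if the tuple
obtained by extending $l'$ with $l_v = j$ has colour $v$.
We claim that for some $v$, a list of at most $|T|$ tuples $l'$ covers at least $L/2$ indices for $v$.

Start with an empty list for each $v$, and let $I_v$ be the set of indices not yet covered for $v$.
Suppose that $|I_v| > L/2$ for all $v$.
Some colour $v$ occupies a fraction at least $1/|T|$ of the box $\prod_{v' \in T} I_{v'}$.
By averaging, some $l'$ covers at least $|I_v|/|T| > L/(2|T|)$ indices of $I_v$. Add it to the list of $v$, and repeat.
The process stops at the latest when some list has length $|T|$, which proves the claim.

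Let $B_v$ be the set of the vertices $u_v$, over all $u \in A$ for which the claim holds with $v$.
To describe such a vertex, we give:
\begin{itemize}
  \item the list, the set of covered indices, and a covering tuple for each of them, in $O(1)$ ways;
  \item the vertices $u_{v'}(l'_{v'})$ for all $l'$ in the list and $v' \ne v$, in at most $q^{W^2} = Q^{1/16}$ ways;
  \item the coordinates $u_v(j)$, with at most $\sqrt q$ choices if $j$ is covered and $q$ choices otherwise,
  hence in at most $Q^{3/4}$ ways.
\end{itemize}
So $|B_v| = O(Q^{13/16})$, which is at most $Q^{7/8}$.
\end{proof}

Let $T \subseteq J \subseteq D$, and let $P \subseteq [1,t]$ be a set of trees.
Two tuples $\sigma,\sigma' \in V^J$ are \emph{$(T,P)$-twins} if:
\begin{itemize}
  \item for each $v \in T$ lying in a tree outside $P$, the vertices $\sigma_v$ and $\sigma'_v$ are adjacent and
  have the same tag;
  \item for every other $v \in J$, we have $\sigma_v = \sigma'_v$.
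\end{itemize}
They are \emph{$T$-twins} if they are $(T,P)$-twins for some $P$ with $|P| \le f$.
This relation is symmetric, and a tuple may be its own twin.

\begin{lemma}\label{lem:twins}
Let $T \subseteq J$ and $|J| \le W$.
Every $A \subseteq V^J$ of density at least $Q^{-\beta-1}$ contains two $T$-twins, possibly equal.
\end{lemma}

\begin{proof}
By averaging, we can fix the coordinates in $J \setminus T$ and the tags of the coordinates in $T$ so that what
remains of $A$ has density at least $Q^{-\beta-1}$ in $V_0^T$.
We now fix more coordinates, one tree at a time.
Let $P$ be the set of trees fixed so far, initially empty.
Let $T'$ be the part of $T$ lying in the other trees, and let $A' \subseteq V_0^{T'}$ be the current set,
of density $\rho > 0$.

If $T'$ is empty, or if $A'$ contains two opposite tuples, we obtain $(T,P)$-twins in $A$.
Otherwise, by Lemma~\ref{lem:power} there is $v \in T'$ such that a fraction at least $1/W$ of $A'$ satisfies
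$u_v \in B_v$.
Let $T''$ be the part of $T'$ in the tree of $v$.
These tuples have at most $Q^{|T''| - 1/8}$ different restrictions to $T''$.
Fixing the most frequent one leaves a subset of $V_0^{T' \setminus T''}$ of density at least
$\rho\, Q^{1/8}/W \ge \rho\, Q^{1/9}$. We add the tree of $v$ to $P$ and continue.

A density never exceeds $1$, so there are at most $9(\beta+1) = f$ such steps.
\end{proof}

\subsection*{Normalisation}

Let $\sigma \in V^J$ with $|J| \le W$.
A non-empty set $Z \subseteq V^D$ is \emph{spread with core $\sigma$} if all its elements extend $\sigma$ and,
for every $I \subseteq D \setminus J$, each $\tau \in V^I$ is extended by a fraction at most $(\Delta/N)^{|I|}$ of $Z$.

\begin{lemma}\label{lem:spread}
Every $A \subseteq V^D$ of density at least $Q^{-\beta-1}$ contains a spread set.
\end{lemma}

\begin{proof}
Choose $J$ maximal for inclusion such that some $\sigma \in V^J$ is extended by a fraction at least
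$(\Delta/N)^{|J|}$ of $A$. The empty set qualifies, so $J$ exists.
Let $Z$ be the set of elements of $A$ extending $\sigma$.
Its density is at least $Q^{-\beta-1} (\Delta/N)^{|J|}$ and at most $N^{-|J|}$.
Hence $\Delta^{|J|} \le Q^{\beta+1} = \Delta^W$, that is, $|J| \le W$.
The remaining condition holds by maximality of $J$.
\end{proof}

Fix a monotone circuit of size at most $Q^\beta$ that accepts all positive examples.
Our goal is to find a negative example that it accepts.
For a gate $g$, let $A_g$ be the set of $x \in V^D$ such that $g$ accepts $\Pos(x)$.
Given $\Omega \subseteq V^D$, let $\Cores_g$ be the set of cores of spread subsets of $\Omega \cap A_g$.

\begin{lemma}\label{lem:normalisation}
There is $\Omega \subseteq V^D$ of density at least $1/2$ such that for every gate $g$:
\begin{enumerate}
  \item every $x \in \Omega \cap A_g$ extends a member of $\Cores_g$;
  \item for every $\sigma \in \Cores_g$ and every subset $T$ of its domain, $\sigma$ has a $T$-twin in $\Cores_g$.
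\end{enumerate}
\end{lemma}

\begin{proof}
Start with $\Omega = V^D$ and apply the following two rules as long as possible.
If the first property fails for $g$ and $x$, remove $x$ from $\Omega$.
If the second fails for $g$, $\sigma$ and $T$, remove all extensions of $\sigma$ from $\Omega$.
Each step removes at least one element, so the process ends, and both properties hold at the end.
The sets $\Cores_g$ can only shrink along the way.

Consider the elements removed by the first rule on account of a gate $g$.
Suppose that they include a spread set $Z$.
Just before the first element of $Z$ was removed, we had $Z \subseteq \Omega \cap A_g$.
That element then extended a member of $\Cores_g$, a contradiction.
By Lemma~\ref{lem:spread}, these elements form a set of density less than $Q^{-\beta-1}$.

Next fix $g$, $J$ and $T$, and consider the cores $\sigma \in V^J$ to which the second rule was applied with $g$
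and $T$. Suppose that two of them, possibly equal, are $T$-twins.
When the earlier one was treated, both belonged to $\Cores_g$, a contradiction.
By Lemma~\ref{lem:twins}, these cores form a set of density less than $Q^{-\beta-1}$ in $V^J$.
So do their extensions in $V^D$.

In total the removed density is at most $Q^\beta (1 + 4^{|D|})\, Q^{-\beta-1} \le 1/2$.
\end{proof}

We fix this set $\Omega$. For each gate $g$ and each $x \in \Omega \cap A_g$, we choose:
\begin{itemize}
  \item a set $J$ such that $x_J \in \Cores_g$;
  \item for each $T \subseteq J$, a set $\Pi(T)$ of at most $f$ trees such that $x_J$ has a $(T,\Pi(T))$-twin
  in $\Cores_g$.
\end{itemize}
The pair $(J,\Pi)$ is the \emph{type} of $x$ at $g$. There are only $O(1)$ possible types.

For each inner gate $g$ and each $\sigma \in \Cores_g$, we also choose a spread set
$Z \subseteq \Omega \cap A_g$ with core $\sigma$.
A child $g'$ of $g$ is \emph{available} for $\sigma$ if $A_{g'}$ contains at least half of $Z$.
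Both children of a conjunction are available, and so is at least one child of a disjunction.
For an available child $g'$, let $Z(g,\sigma,g')$ be a largest subset of $Z \cap A_{g'}$ whose elements all have
the same type at $g'$. Then
\[
|Z(g,\sigma,g')| \ge \eta\, |Z|
\]
for a constant $\eta > 0$ depending only on $c$.
None of these choices refers to a negative example.

\subsection*{Choosing a negative example}

\begin{lemma}\label{lem:hitting}
There is $Y \in \mathcal{Y}$ with the following property.
For every set $Z(g,\sigma,g')$, where $\sigma$ has domain $J$, and for every $z \in \set{0,1}^{D \setminus J}$,
some $x \in Z(g,\sigma,g')$ has value $z_v$ under $Y$ at each $v \in D \setminus J$.
\end{lemma}

\begin{proof}
For each $v \in D$ we draw $2R$ random lines, all independently.
Let $Y_v^1$ be the union of the first $R$ and $Y_v^0$ the union of the others, and let $Y_v = Y_v^1$.
Any two of the $2RM$ points drawn for $v$ have the same tag with probability $\Delta^{-8}$.
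So with probability $1 - O(\Delta^{-2})$, for every $v$ these points have pairwise distinct tags.
In that case $Y \in \mathcal{Y}$, and a tuple $x$ with $x_v \in Y_v^{z_v}$ has value $z_v$ at $v$.

Fix $g,\sigma,g'$ and $z$, and write $D' = D \setminus J$.
Let $\mu$ be the distribution of $x_{D'}$ for $x$ uniform in $Z(g,\sigma,g')$, and let $\mu_I$ be its marginal
on $I \subseteq D'$. By spreadness,
\[
\mu_I(\tau) \le \eta^{-1} (\Delta/N)^{|I|} \qquad \text{for all } \tau \in V^I.
\]
Fix $i \in [1,R]$, and let $y_{v,1},\dots,y_{v,M}$ be the $i$-th line of $Y_v^{z_v}$.
For $j \in [1,M]^{D'}$ write $y_j = (y_{v,j_v})_{v \in D'}$, and consider the random variable
\[
S = M^{-|D'|} \sum_{j} N^{|D'|} \mu(y_j).
\]
Each $y_j$ is uniform, so $\mathbb{E}[S] = 1$.
If $j$ and $j'$ agree exactly on $I$, then $y_j$ and $y_{j'}$ share their coordinates in $I$, and all other
coordinates are independent and uniform. Hence
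\[
\mathbb{E}\big[ N^{2|D'|} \mu(y_j)\mu(y_{j'}) \big] = N^{|I|} \sum_{\tau \in V^I} \mu_I(\tau)^2 .
\]
This equals $1$ if $I$ is empty, and is at most $\eta^{-1}\Delta^{|I|}$ otherwise.
A fraction at most $M^{-|I|}$ of the pairs $(j,j')$ agree exactly on $I$. By Chebyshev's inequality,
\[
\Pr[S = 0] \le \mathbb{E}[S^2] - 1 \le \eta^{-1} \sum_{I \ne \emptyset} (\Delta/M)^{|I|} = O(\Delta^{-2}),
\]
which is at most $1/\Delta$.
If $S \ne 0$, then some $x \in Z(g,\sigma,g')$ has $x_v \in Y_v^{z_v}$ for all $v \in D'$.

The $R$ choices of $i$ give independent trials.
They all fail with probability at most $\Delta^{-R} = Q^{-\beta-2W-1}$.
There are $O(Q^\beta N^W) = O(Q^{\beta+2W})$ choices of $(g,\sigma,g',z)$, so a union bound completes the proof.
\end{proof}

\subsection*{Hardness result}

Fix $Y$ as in Lemma~\ref{lem:hitting}. From now on, all values are taken under $Y$.
The \emph{path} to a node consists of the node and its ancestors, and the \emph{subtree} of a node consists of
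the node and its descendants.

A tuple $\sigma \in V^J$ is \emph{safe} if there are a set $P \subseteq [1,t]$ with $|P| \le f$ and a node $u_i$
in each tree $i$ such that:
\begin{enumerate}
  \item[(S1)] $\sigma$ has value $1$ at the nodes of $J$ lying on the paths to $u_1,\dots,u_t$, and value $0$
  at all other nodes of $J$;
  \item[(S2)] the nodes $u_i$ for $i \in P$ are leaves with pairwise distinct labels;
  \item[(S3)] for $i \notin P$, the node $u_i$ has depth at most $W+1$, and its subtree is disjoint from $J$.
\end{enumerate}
Thus the trees in $P$ are committed to a label, while every other tree can still reach any label.
A gate $g$ is \emph{safe} if it rejects $\Neg(Y)$ and $\Cores_g$ contains a safe tuple.

\begin{lemma}\label{lem:input}
No input gate is safe.
\end{lemma}

\begin{proof}
The constant $1$ does not reject $\Neg(Y)$, and for the constant $0$ the set $\Cores_g$ is empty.
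Let $g = e_{C,\tau}$, and let $\sigma \in \Cores_g$ be safe, with domain $J$.
All elements of $A_g$ extend $\tau$, and a spread set is not constant at any coordinate outside the domain of its
core, because $\Delta < N$.
So $D(C) \subseteq J$ and $\sigma$ extends $\tau$.

By (S1)--(S3), the values of $\sigma$ extend to an assignment that is $1$ exactly on one root-to-leaf path in each
tree. Such an assignment satisfies all root clauses and child clauses.
The only leaves at which $\sigma$ can have value $1$ are the $u_i$ with $i \in P$, and their labels are distinct.
Hence the values of $\sigma$ satisfy $C$, whichever kind of clause it is, and $g$ accepts $\Neg(Y)$.
\end{proof}

\begin{lemma}\label{lem:step}
Every safe inner gate has a safe child.
\end{lemma}

\begin{proof}
Let $g$ be safe, as witnessed by $\sigma \in \Cores_g$ with domain $J$, by $P$, and by $u_1,\dots,u_t$.
Some child $g'$ is available for $\sigma$ and rejects $\Neg(Y)$.
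Indeed, for a conjunction both children are available and one rejects, and for a disjunction both reject and one
is available.
Let $(J',\Pi)$ be the common type at $g'$ of the elements of $Z(g,\sigma,g')$. Recall that $|J'| \le W$.

We proceed in three steps. Their order matters, because the new set of committed trees must be known before the
labels are chosen.

\vskip0.5em
\emph{Step 1: finding the committed trees.}
For $i \in P$, let $u'_i = u_i$.
For $i \notin P$, the node $u_i$ has at least $2^W > W$ descendants at depth $2W+1$.
Let $u'_i$ be one whose subtree is disjoint from $J'$.

In every tree $i$, consider the nodes at depths $1,\dots,W+1$ on the path to $u'_i$.
Their siblings have pairwise disjoint subtrees.
So one of these siblings, call it $o_i$, has a subtree disjoint from $J'$.

Let $T$ be the set of nodes of $J'$ that, for some $i$, lie on the path to $u'_i$ but not on the path to $o_i$.
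Let $P' = \Pi(T)$.

\vskip0.5em
\emph{Step 2: choosing the labels.}
For $i \in P$, let $\lambda_i = u_i$.
For $i \notin P$, all $2^h$ labels occur in the subtree of $u'_i$.
Since $|P \cup P'| \le 2f \le 2^h$, we can choose a leaf $\lambda_i$ in each of these subtrees so that the leaves
$\lambda_i$ for $i \in P \cup P'$ have pairwise distinct labels.

Let $z \in \set{0,1}^D$ be $1$ exactly on the paths to $\lambda_1,\dots,\lambda_t$.
By (S1) and (S3), $z$ agrees on $J$ with the values of $\sigma$.
Lemma~\ref{lem:hitting} therefore gives $x \in Z(g,\sigma,g')$ with value $z_v$ at every $v \in D$.
By the choice of the nodes $u'_i$, the nodes of $J'$ at which $x$ has value $1$ are exactly those on the paths to
$u'_1,\dots,u'_t$.
In particular $x_v \in Y_v$ for all $v \in T$.

\vskip0.5em
\emph{Step 3: releasing the other trees.}
The type of $x$ at $g'$ is $(J',\Pi)$, so $x_{J'}$ has a $(T,P')$-twin $\sigma' \in \Cores_{g'}$.
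Let $v \in T$ lie in a tree outside $P'$.
Then $\sigma'_v$ is adjacent to $x_v$ and has the same tag.
All other vertices of $Y_v$ have a different tag, so $\sigma'_v$ is adjacent to them too.
Hence $\sigma'$ has value $0$ at $v$.
At all other nodes of $J'$, the tuple $\sigma'$ coincides with $x$.

So in a tree $i \in P'$, the tuple $\sigma'$ has value $1$ at the nodes of $J'$ on the path to $\lambda_i$.
In a tree $i \notin P'$, it has value $1$ at the nodes of $J'$ on the path to $o_i$.
Everywhere else in $J'$ it has value $0$.
Thus $\sigma'$ is safe, with the set $P'$, the nodes $\lambda_i$ for $i \in P'$, and the nodes $o_i$ for
$i \notin P'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
If $\chi(\Gamma) \le q^{1/r}$, then Lemma~\ref{lem:small_circuit} gives a separating circuit of size at most $s$.
Let $\alpha(\Gamma) \le \sqrt q$, and suppose that a circuit of size at most $s^c = Q^\beta$ separates the sample.
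Let $\Omega$ and $Y$ be as above, and let $g$ be the output gate.
Then $\Omega \cap A_g = \Omega$ has density at least $1/2 \ge 1/\Delta$, so it is spread with empty core.
The empty tuple is safe: take $P = \emptyset$ and let the $u_i$ be the roots.
Since $g$ rejects $\Neg(Y)$, it is safe.
Applying Lemma~\ref{lem:step} repeatedly leads to a safe input gate, which contradicts Lemma~\ref{lem:input}.
\end{proof}

%=====================================================================
\section{$\LTL(\U,\G,\F,\X,\wedge,\vee)$}\label{sec:full}

Over propositions every temporal operator is monotone, so further operators do not help the learner.

\begin{theorem}\label{thm:full}
Let $\set{\wedge,\vee} \subseteq Op \subseteq \set{\U,\G,\F,\X,\wedge,\vee}$.
For every $c$, the $c$-gap problem for $\LTL(Op)$ is $\NP$-hard in each of the following settings:
\begin{enumerate}
  \item over one proposition with dag size, provided that $\X \in Op$;
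  \item over propositions given as part of the input, with tree size or with dag size.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first item, we reduce from the $(2c+3)$-gap problem for monotone circuits.
We use the words of length $\ell = s^2$ from the proof of Theorem~\ref{thm:X}.
As in that proof, a circuit of size at most $s$ gives a formula of dag size at most $\ell$.
Conversely, from a formula of dag size $k$ we build a gate $[\psi,j]$ for each subformula $\psi$ and each
position $j$.
The gate $[p,j]$ is a variable or $0$, Boolean connectives act position by position, and
\begin{align*}
[\X\psi,j] &= [\psi,j+1],\\
[\F\psi,j] &= [\psi,j] \vee [\F\psi,j+1],\\
[\G\psi,j] &= [\psi,j] \wedge [\G\psi,j+1],\\
[\psi \,\U\, \psi',j] &= [\psi',j] \vee ([\psi,j] \wedge [\psi \,\U\, \psi',j+1]).
\end{align*}
A reference to position $\ell+1$ stands for $1$ in the third line and for $0$ in the others.
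The resulting monotone circuit has size $O(k\ell)$, which is less than $s^{2c+3}$ if $k \le \ell^c$.

For the second item, we view a vector in $\set{0,1}^s$ as a word of length one over $\ell = s$ propositions.
On such words $\X\psi$ is false, $\F\psi$ and $\G\psi$ are equivalent to $\psi$, and $\psi \,\U\, \psi'$ is
equivalent to $\psi'$.
So temporal operators can be removed without increasing either size, and Theorems~\ref{thm:formulas}
and~\ref{thm:circuits} apply.
\end{proof}

%=====================================================================
\section{Learning results and open problems}\label{sec:conclusions}

We now turn the gap theorems into statements about algorithms.

\begin{theorem}\label{thm:learning}
Consider any of the classes in Theorems~\ref{thm:X} to~\ref{thm:full}, with the alphabet and size measure given
there. Let $a \ge 1$ be an integer and $\varepsilon > 0$.
\begin{enumerate}
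  \item Unless $\PTIME = \NP$, no polynomial time algorithm separates every separable sample by a member of the
  class of size at most $(\opt \cdot \ell)^a$.
  \item The class has a proper PAC learner if and only if $\NP = \RP$.
  \item Unless $\NP = \RP$, no polynomial time algorithm separates every separable sample by a member of the
  class of size at most $(\opt \cdot \ell)^a \cdot n^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
An algorithm as in the first item would solve the $2a$-gap problem.

For the second item, suppose first that $\NP = \RP$.
Then a separating formula of size at most $k$ can be found in randomised polynomial time when one exists, and
Occam's razor~\cite{BEHW87} gives a proper learner.

Conversely, suppose that a proper learner achieves error $1/4$ with confidence $1-\delta$ in time
$(k\ell/\delta)^b$.
We solve the $(2b+1)$-gap instances produced by our reductions by boosting, in the spirit of~\cite{Fre95}.
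Give each of the $n$ examples weight $1$, and perform $m = \lceil 6 \log n \rceil$ rounds.
In each round, run the learner with $k = \ell$ and $\delta = 1/(4m)$ on the distribution proportional to the weights.
Then double the weight of each example that its hypothesis misclassifies.
Reject if the learner fails to output a member of the class within its time bound.
At the end, accept if every example is classified correctly by a strict majority of the $m$ hypotheses.

On a YES instance, with probability at least $3/4$ all hypotheses have error at most $1/4$.
The final total weight is then at most $n (5/4)^m < 2^{m/2}$.
So no example was misclassified $m/2$ times or more, and we accept.

Now suppose that we accept.
Majority has monotone formulas of polynomial size~\cite{Val84}, and the class is closed under $\wedge$ and $\vee$.
So the sample is separated in size $\ell^{2b} \cdot m^{O(1)}$.
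Since $n$ is polynomial in $\ell$, this is at most $\ell^{2b+1}$ for large $\ell$, and the instance is not a NO instance.
Hence $\NP \subseteq \RP$.

For the third item, there are $2^{O(k \log(k\ell))}$ members of the class of size at most $k$.
So by~\cite{BEHW87} such an algorithm yields a proper PAC learner, and the second item applies.
\end{proof}

For $\LTL(\F,\wedge,\vee)$, the exponent of $n$ in the third item is optimal.
To a positive word $u$ associate the formula $u(1) \wedge \F(u(2) \wedge \cdots \wedge \F u(|u|))$.
A word $w$ satisfies it when there is a non-decreasing map from the positions of $u$ to those of $w$ that
preserves letters and the first position.
By induction on formulas, $w$ then satisfies every formula of the fragment that $u$ satisfies.
The disjunction of these formulas therefore separates every separable sample, and it has size $O(n\ell)$.

\vskip1em
With tree size and a fixed alphabet, our results stop at $\LTL(\X,\wedge,\vee)$.
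The operator $\F$ lets a formula reuse a subformula at many positions, so the lower bound of Section~\ref{sec:X}
no longer applies. On the other hand, the circuits of Lemma~\ref{lem:small_circuit} rely on sharing.

\begin{open}
Is the $c$-gap problem $\NP$-hard for every $c$ for $\LTL(\F,\wedge,\vee)$ with tree size?
More strongly, is it $\NP$-hard to learn monotone formulas by monotone circuits?
\end{open}

With negation, on words of a given length, dag size is polynomially related to the size of general Boolean
circuits. We do not know how to argue against these.

\begin{open}
Does a proper PAC learner for $\LTL$ with negation imply $\NP = \RP$?
\end{open}

%=====================================================================
\end{document}
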